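# ROBUST ESTIMATION OF ERROR SCALE IN REGRESSION MODELS WITH ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function that ranges over a linear space of dimension $p$ proportional to the sample size $n$ cannot in general be estimated consistently, or be removed by differencing. We show that the scale of contaminated normal errors can still be estimated robustly, with no condition on the design other than $p\le\kappa n$.

Our main result concerns independent, identically distributed errors whose contaminating distribution is fixed, or spreads more slowly than $n/\log n$. Let $\kappa$ be below an absolute constant. For every design and each contamination level $\epsilon<1/2$, we construct an estimator whose maximum logarithmic bias is within a factor $1+O(\sqrt\kappa)$ of the optimum for a *known* regression function. The factor does not depend on $\epsilon$.

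We also consider outliers at random positions whose values are arbitrary but independent of the good errors. For any $\kappa<1$, the best breakdown point that can be guaranteed for all fixed designs is $1/2-\Theta(2^{-1/\kappa})$. For designs sampled independently from an arbitrary distribution, it is exactly $\min\{1/2,1-\kappa\}$.

KEYWORDS AND PHRASES: Breakdown point, error scale, fixed design, high-dimensional regression, maxbias, M-scale, random design, sharp threshold.

## 1. Introduction

A robust measure of error scale is needed to tune a robust regression fit, to flag outliers and to assess precision. It is therefore desirable to estimate this scale without first obtaining a good estimate of the regression function.

For a smooth curve, this can be done with consecutive differences of the responses (Rice, 1984). Ghement, Ruiz and Zamar (2006) computed the maximum bias of M-estimators built from such differences and showed that their breakdown point can reach 1/2. Recent work treats curves with jumps (Cunen and Hjort, 2026) and, in the absence of outliers, rough random designs (Aronow and Lopatto, 2026). These settings provide neighbouring observations with nearly equal means. A rich additive, series or fixed effects model need not provide any.

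Bias-optimal estimation has been studied mainly in fixed dimension (Martin and Zamar, 1993, He and Simpson, 1993). When $p/n$ does not vanish, residuals no longer have the distribution of the errors, and the corrections of El Karoui and Purdom (2018) use a normal or elliptical design. Against outliers placed by an adversary, the classical breakdown point is about $(n-p)/(2n)$ for designs in general position (Rousseeuw, 1984; see also Mizera and Müller, 1999, and Davies and Gather, 2005). Randomly placed outliers are less harmful, but results such as those of d'Orsi, Novikov and Steurer (2021) concern the coefficients and require a well spread design.

Here we ask how much robustness is lost when only the dimension of the model is restricted. A preliminary fit leaves errors of order $\sqrt{p/n}$. Counting these as extra contamination gives a bias bound that stays positive as $\epsilon\to0$ and becomes infinite before $\epsilon=1/2$. We show that both defects can be avoided, for every design, when $p/n$ is below an absolute constant and the errors are drawn from a fixed contaminated normal distribution. The whole minimax bias curve is then preserved up to a factor $1+O(\sqrt{p/n})$. The proof rests on the observation that two error distributions which the data cannot distinguish remain indistinguishable when noise is added. Suitable noise magnifies any small discrepancy between them until a crude fit detects it.

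Section 2 describes the model and two types of contamination. Section 3 defines the estimators. Section 4 gives the identification result behind the main theorem. Section 5 contains the results on maximum bias and breakdown, and Section 6 discusses their limits. Proofs appear in the Appendix.

## 2. Regression Model

We observe

$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n, \tag{1}$$

where $g$ belongs to a known linear space of measurable functions. This space may change with $n$. Its dimension satisfies $p\le\kappa n$ for a fixed $\kappa\in(0,1)$. Let $V\subset\mathbb R^n$ be the space of possible vectors $(g(x_1),\dots,g(x_n))$.

A *fixed design* is an arbitrary such subspace. In a *random design*, the $x_i$ are independent with a common unknown distribution, which may also change with $n$.

We consider two assumptions on the errors.

**(A1)** The $U_i$ are independent with distribution $(1-\epsilon)N(0,\sigma^2)+\epsilon H$, where $H$ is unknown.

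**(A2)** Each index belongs to the good set $S^*$ with probability $1-\epsilon$, independently of the other indices and of the design. We have $U_i=\sigma Z_i$ for $i\in S^*$ and $U_i=W_i$ otherwise. The random vector $W$ may depend arbitrarily on $S^*$ and the design. The vector $Z$ is standard normal and independent of $S^*$, $W$ and the design.

Assumption (A1) is the contamination model of Ghement, Ruiz and Zamar (2006) with a normal centre, and is a special case of (A2). Both models grow with $\epsilon$, so $\epsilon$ may be read as an upper bound. Our estimators use this bound and $\kappa$.

## 3. Estimators of Error Scale

For $u,u'\in\mathbb R^n$, put

$$d(u,u')=\inf_{v\in V}\frac1n\sum_{i=1}^n\min\{1,|u_i-u_i'-v_i|\}.$$

Given constants $a,b>0$ and a function $\Psi$ that is Lipschitz for $d$, define the *generalized M-scale*

$$\widehat\sigma_n=a\,\sup\{s>0:\Psi(Y/s)>b\}. \tag{2}$$

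EXAMPLE 1. *Let $V$ consist of the constant vectors, and let $\Psi(y)$ be the average of $\chi(y_{i+1}-y_i)$ for a bounded smooth score function $\chi$. Then (2) is a difference-based M-estimator.*

For $S\subset\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto the vectors that are supported in $S$ and orthogonal to $V$. Thus $P_SY$ is the residual vector of the least squares fit to the observations in $S$. Given a set $I$ of indices and constants $\theta,b>0$, put

$$\Xi(S)=\sum_{i\in I}\min\{1,(P_S)_{ii}/\theta\}.$$

With $|\cdot|$ the Euclidean norm, define the *trimmed scale*

$$\widetilde\sigma_n=\min\big\{n^{-1/2}|P_SY|:\ \Xi(S)\ge b|I|\big\}. \tag{3}$$

This modifies least trimmed squares (Rousseeuw, 1984): a subset receives credit only for points of $I$ whose leverage within that subset is not close to one.

We set either estimator to zero if its defining set is empty. Both are scale equivariant and are unchanged when an element of $V$ is added to $Y$.

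## 4. Identification of the Error Distribution

For a fixed design and distributions $G,G'$ on the line, let

$$\rho_n(G,G')=\inf\mathbb E\,d(U,U'),$$

where the infimum is over couplings of a sample $U$ of size $n$ from $G$ with a sample $U'$ from $G'$. A small value means that the two samples can be made nearly equal by changing the regression function.

Write $\delta_m$ for the point mass at $m$ and $\|\cdot\|$ for the total variation norm. The *spectrum* of a function or measure is the support of its Fourier transform.

PROPOSITION 1. *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa\le\kappa_0$ and $T=c_0/\sqrt\kappa$. Suppose that $G_n([-1,1])\ge1/3$ and $\rho_n(G_n,G_n')\to0$. Then there are numbers $m_n$ such that*

$$\|(G_n-G_n'*\delta_{m_n})*\zeta\|\to0$$

*for every integrable $\zeta$ with spectrum in $[-T,T]$. The same holds along subsequences.*

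Thus the low frequencies of the error distribution are identified exactly, up to location, although $p/n$ does not tend to zero. No moments or symmetry are required.

## 5. Robustness Properties

### 5.1. Maximum Bias

We measure error by $|\log(\widehat\sigma_n/\sigma)|$. For $r\ge1$, let

$$D(r)=\tfrac12\|N(0,1)-N(0,r^2)\|.$$

This function increases continuously from 0 to 1. For $0<\epsilon<1/2$, define $r_\epsilon$ and $B^*(\epsilon)$ by

$$D(r_\epsilon)=\frac{\epsilon}{1-\epsilon},\qquad B^*(\epsilon)=\tfrac12\log r_\epsilon .$$

The maximum of the $N(0,1)$ and $N(0,r_\epsilon^2)$ densities, multiplied by $1-\epsilon$, is a probability density. It satisfies (A1) with both $\sigma=1$ and $\sigma=r_\epsilon$. Hence no estimator has maximum bias below $B^*(\epsilon)$, even when $g$ is known. This is the usual two-point bound (He and Simpson, 1993). Our main result shows that it can nearly be attained for every design.

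THEOREM 1. *There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $\kappa\le\kappa_0$ and $0<\epsilon<1/2$. For every sequence of fixed designs with $p\le\kappa n$, there are estimators of the form (2) such that, under (A1) and for every $H$,*

$$\mathbb P\Big\{|\log(\widehat\sigma_n/\sigma)|\le(1+C_0\sqrt\kappa)\,B^*(\epsilon)\Big\}\to1. \tag{4}$$

*The probability does not depend on $g$. The conclusion also holds when $H=H_n$ varies with $n$, provided that $H_n\{|u|>\sigma n/\log n\}\to0$.*

In particular, the minimax bias is of order $\epsilon$ near zero and is finite for every $\epsilon<1/2$.

REMARK 1. *Since $\Psi$ is Lipschitz, (4) remains true if the mean vector $\mathbf g=(g(x_i))$ only satisfies $d(\mathbf g/\sigma,0)\to0$. The theorem therefore covers nonparametric models approximated by splines or series.*

### 5.2. Breakdown Point

We now work under (A2), with no restriction on the size of the outliers. Call $\epsilon$ *tolerable* for a sequence of designs if there are estimators $\widehat\sigma_n$ and a finite $B$ such that

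$$\sup_{g,\sigma,W}\mathbb P\{|\log(\widehat\sigma_n/\sigma)|>B\}\to0.$$

Let $\epsilon_{\rm fix}(\kappa)$ be the supremum of the levels that are tolerable for all sequences of fixed designs with $p\le\kappa n$. Define $\epsilon_{\rm ran}(\kappa)$ in the same way for random designs. Our positive results use the following criterion.

PROPOSITION 2. *Let $\theta,\gamma>0$ be constants and let $I$ be determined by the design. Suppose that, with probability tending to one,*

$$|I|\ge\gamma n\quad\text{and}\quad\mathbb E[\Xi(S^*)\mid x_1,\dots,x_n]\ge(\epsilon+3\gamma)|I|.$$

*Then $\epsilon$ is tolerable, using (3) with $b=\epsilon+2\gamma$.*

THEOREM 2. *Let $0<\kappa<1$ and $0<\epsilon<1/2$.*

*(i) If $(1-2\epsilon)(1-k\kappa)>\kappa\epsilon^k$ for some integer $k\ge0$, then $\epsilon$ is tolerable for every sequence of fixed designs.*

*(ii) If $1-2\epsilon\le(1-\epsilon)\epsilon^{k-1}$ for $k=\lceil1/\kappa\rceil$, then $\epsilon$ is not tolerable for some sequence of fixed designs.*

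*(iii) Consequently,*

$$\tfrac18\,2^{-1/\kappa}\ \le\ \tfrac12-\epsilon_{\rm fix}(\kappa)\ \le\ 2\cdot2^{-1/\kappa}.$$

The choice $k=0$ in (i) gives the classical value $(1-\kappa)/2$. With ten observations per parameter, that value is 0.45, whereas $k=9$ gives 0.499.

In the construction for (ii), the outliers may grow arbitrarily slowly with $n$. Thus Theorem 1 fails, for every $\kappa>0$, if (A1) is weakened to (A2). Sampling the design at random restores the value 1/2 whenever $\kappa\le1/2$.

THEOREM 3. *For every $0<\kappa<1$,*

$$\epsilon_{\rm ran}(\kappa)=\min\{1/2,\,1-\kappa\}.$$

*Each smaller level is tolerated by an estimator of the form (3) that does not use the design distribution.*

For example, $\epsilon_{\rm ran}(1/2)=1/2$, while $1/3\le\epsilon_{\rm fix}(1/2)\le(3-\sqrt5)/2$.

## 6. Concluding Remarks

We have shown that robust estimation of a normal error scale does not require smoothness, replication or small leverages. When $p/n$ is below an absolute constant and the errors follow a fixed contaminated distribution, ignorance of the regression function changes the minimax bias by a factor of at most $1+O(\sqrt{p/n})$. For arbitrary outliers at random positions, we found the order of the worst-case loss in breakdown point for fixed designs, and its exact value for random designs.

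The estimators establish what is attainable and are not computationally efficient. We have not evaluated $\kappa_0$ or $C_0$. We do not know whether the factor in (4) can be replaced by one, or whether the growth condition on $H_n$ can be dropped.

## Appendix

The letter $C$ denotes absolute constants, and $\phi,\Phi$ are the standard normal density and distribution function. A distribution and its distribution function share a symbol. Exponentials and logarithms of measures are power series under convolution. We write $K_T(x)=TK(Tx)$ and usually omit the index $n$.

For Lemma 1 and Proposition 1, we add the constant vectors to $V$. This can only decrease $\rho_n$, and leaves $\dim V\le\kappa n+1$.

For sequences of measures, $\mu\approx\mu'$ means $\|\mu-\mu'\|\to0$. For sequences of distributions, $A\sim A'$ means that samples $U,U'$ from them can be coupled so that $U-U'$ agrees with an element of $V$ outside a random set $E$ with $\mathbb E|E|=o(n)$. This relation has four properties:

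- It is transitive, by gluing couplings.
- It is implied by $\approx$.
- It is preserved when both sides are convolved with the same distribution.
- It satisfies $A\sim A*\delta_m$ for any sequence $m$.

The first lemma uses a minimum distance fit in the spirit of Yatracos (1985) and Rousseeuw and Hubert (1999).

LEMMA 1. *Let $\kappa$ be below a suitable absolute constant. Suppose that $A\sim A'$ and $A([-2,2])\ge1/10$. Then there are distributions $\nu,\nu'$ and numbers $m$ such that $A*\nu\approx A'*\nu'*\delta_m$ and, for large $n$,*

$$\int\min\{1,|x|\}\,d(\nu+\nu')(x)\le C\sqrt\kappa .$$

PROOF: Take a coupling with $U-U'=v^*$ outside $E$, where $v^*\in V$. Let $S$ be an independent, uniformly distributed subset of $\{1,\dots,n\}$, and put $S'=S\setminus E$. Let $\mathcal H$ be the family of sets $\{i:v_i>0\}$ with $v\in V$. It contains all upper and lower level sets of elements of $V$. Define

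$$\Gamma=\frac1n\sup_{J\in\mathcal H,\,v\in V}\Big|\sum_{i\in J}\big(1\{i\in S,\ U_i\le v_i\}-\tfrac12A(v_i)\big)\Big|,$$

and define $\Gamma'$ likewise from $U'$ and $A'$. Put $\gamma=\Gamma+\Gamma'+(|E|+1)/n$.

These empirical processes have independent summands and are indexed by classes of sets of VC dimension at most $C\dim V$. Symmetrization and the entropy integral (van der Vaart and Wellner, 1996, Part 2) give $\mathbb E\gamma\le C\sqrt\kappa$ for large $n$. Letting $v$ be a constant that tends to infinity also gives

$$\big||J\cap S|-|J|/2\big|\le n\Gamma,\qquad J\in\mathcal H. \tag{5}$$

*The fit.* Put

$$\Delta(u)=\frac1n\sup_{J\in\mathcal H,\,y\in\mathbb R}\Big|\sum_{i\in J\cap S'}\big(1\{u_i\le y\}-A(y)\big)\Big|.$$

Choose $f\in V$ to minimize $\Delta(U-f)$ within $1/n$. Make the choice measurably, so that $(U-f)_{S'}$ depends only on $S'$ and on $U_{S'}$ modulo the restriction of $V$ to $S'$. Put $f'=f-v^*$. Then $U-f=U'-f'$ outside $E$. Moreover, $f_{S'}$ is a function of $(S',U_{S'})$, and $f'_{S'}$ is a function of $(S',U'_{S'})$.

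Comparison with the zero vector gives $\Delta(U'-f')=\Delta(U-f)\le2\gamma$. By (5) and the definition of $\Gamma'$, for all $J\in\mathcal H$ and all $y$,

$$\frac1{2n}\Big|\sum_{i\in J}\big(A'(f_i'+y)-A(y)\big)\Big|\le3\gamma.$$

The set where the summand is positive is an upper level set of $f'$. Applying the bound to this set and its complement gives

$$\frac1n\sum_{i=1}^n|A'(f_i'+y)-A(y)|\le12\gamma\quad\text{for all }y. \tag{6}$$

The same holds with $(A,f)$ in place of $(A',f')$.

*Prediction residuals.* Let $\overline S$ be the set of coordinates at which elements of $V$ are determined by their values on $S'$. Some $v\in V$ vanishes on $S'$ and nowhere outside $\overline S$. Applying (5) to $\{v>0\}$ and $\{v<0\}$ shows that $n-|\overline S|\le4\gamma n$.

Let $\iota$ be an independent uniform index. For small $\kappa$ and large $n$, the event $\Omega=\{\iota\in\overline S\setminus S\}$ has probability at least $1/4$. Let $X,X'$ have the conditional distributions of $f_\iota,f'_\iota$ given $\Omega$.

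Given $(S,U_S)$, the other coordinates of $U$ are independent with distribution $A$. The entropy of $E$ is $o(n)$, since $\mathbb E|E|=o(n)$. Superadditivity of relative entropy with respect to a product measure therefore gives

$$\mathbb E\sum_{i\notin S}{\rm KL}\big(\mathcal L(U_i\mid S,U_S,E)\,\big\|\,A\big)=o(n).$$

The event $\Omega$, and the value of $f_\iota$ on it, are determined by $(\iota,S,U_S,E)$. By Pinsker's inequality,

$$\mathcal L(U_\iota-f_\iota\mid\Omega)\approx A*\mathcal L(-X).$$

The same argument applies to the primed variables. The two residuals agree unless $\iota\in E$, so $A*\mathcal L(-X)\approx A'*\mathcal L(-X')$.

*Concentration.* Put $e(x)=\int_{-3}^3|A'(x+y)-A(y)|\,dy$. By (6), $\mathbb Ee(X')\le C\sqrt\kappa$. If $x_1\ge x_2$ and $h=\min\{1,x_1-x_2\}$, then $A'(x_2+y+h)\le A'(x_1+y)$. Hence

$$h/10\le\int_{-3}^2\big(A(y+h)-A(y)\big)\,dy\le e(x_1)+e(x_2).$$

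Choose $m'$ with $e(m')\le\mathbb Ee(X')$. Then $\mathbb E\min\{1,|X'-m'|\}\le C\sqrt\kappa$. The same argument applies to $X$. Recentring $-X$ and $-X'$ gives $\nu$ and $\nu'$. ∎

**Proof of Proposition 1:**

Fix an even Schwartz probability density $K$ whose Fourier transform is positive on $[-1,1]$ and vanishes outside $[-2,2]$. Fix an even Schwartz function $\psi$ whose transform equals 1 on $[-2,2]$. Define

$$\|\mu\|_*=\|\mu\|+T\|\mu*\phi\|,$$

so that $\|\mu*\mu'\|_*\le\|\mu\|_*\|\mu'\|$. We choose three small absolute constants in order: first $\omega\le1/2$, then $c_0$, then $\kappa_0$. In particular, we require $T\ge1$ and $\int_{-1}^1K_T\ge3/4$.

Put $Q=G*K_T$ and $Q'=G'*K_T$, so that $Q([-2,2])\ge1/4$. We have $\|K_T*(\delta_x-\delta_0)\|\le CT\min\{1,|x|\}$. Coupling the added noises maximally in each coordinate therefore turns $\rho_n(G,G')\to0$ into $Q\sim Q'$.

*Step 1: a crude bound.* Let $A,A'$ satisfy the assumptions of Lemma 1 and have spectra in $[-2T,2T]$. We claim that there are numbers $m$ and signed measures $\Lambda$ of total mass zero such that

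$$A'*\delta_m\approx A*e^{\Lambda},\qquad\|\Lambda\|_*\le\omega/10. \tag{7}$$

Replace $\nu$ in Lemma 1 by $\tilde\nu=\delta_0+(\nu-\delta_0)*\psi_T$, and do the same for $\nu'$. This leaves $A*\nu$ and $A'*\nu'$ unchanged. Also,

$$\|\tilde\nu-\delta_0\|_*+\|\tilde\nu'-\delta_0\|_*\le CT\sqrt\kappa=Cc_0 .$$

For small $c_0$, the measure $\Lambda=\log\tilde\nu-\log\tilde\nu'$ satisfies (7).

Let $\lambda$ be the infimum of $\limsup\|\Lambda\|_*$ over all representations $Q'*\delta_m\approx Q*e^\Lambda$ in which $\Lambda$ has total mass zero. Then $\lambda\le\omega/10$. We show that $\lambda=0$.

*Step 2: magnification.* Suppose that $\lambda>0$, and take a representation with $\|\Lambda\|_*\le2\lambda$ for large $n$. Put $k=\lfloor\omega/(2\lambda)\rfloor$. This integer does not depend on $n$, and $k\ge\omega/(4\lambda)$.

Write $\Lambda=\Lambda^+-\Lambda^-$ for the Jordan decomposition. The two parts have equal mass, so

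$$\mu_j=\exp\big(j\Lambda^++(k-j)\Lambda^--k\Lambda^+(\mathbb R)\delta_0\big),\qquad0\le j\le k,$$

are compound Poisson probability distributions. Each has mass at least $e^{-\omega}$ at zero, and $\mu_{j+1}=\mu_j*e^\Lambda$. Consequently,

$$Q*\mu_j\ \sim\ Q'*\delta_m*\mu_j\ \approx\ Q*\mu_{j+1},\qquad 0\le j<k.$$

It follows that $Q*\mu_0\sim Q*\mu_k$. Step 1 applies to this pair, because $e^{-\omega}/4\ge1/10$. It gives numbers $x$ and measures $\Lambda'$ of total mass zero such that

$$Q*\mu_k*\delta_x\approx Q*\mu_0*e^{\Lambda'},\qquad\|\Lambda'\|_*\le\omega/10.$$

Both $\mu_0$ and $e^{\Lambda'}$ have convolution inverses of bounded norm. With $\Theta=k\Lambda-\Lambda'$, we obtain

$$Q*e^\Theta*\delta_x\approx Q,\qquad\|\Theta\|_*\le2\omega. \tag{8}$$

*Step 3: taking a root.* Convolving (8) with $\phi$ gives

$$\|Q*\phi*(\delta_x-\delta_0)\|\le4\omega/T+o(1).$$

The density of $Q*\phi$ is at least $1/C$ on $[-1,1]$. Evaluating on $(-\infty,0]$ shows that the left side is at least $\min\{1,|x|\}/C$. Hence $|x|\le C\omega/T$ for large $n$.

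Put $\Theta'=\Theta-x(\psi_T)'$. Then $\|\Theta'\|\le C\omega\le1$ by the choice of $\omega$. Fourier transforms show that $Q*\delta_y=Q*e^{-y(\psi_T)'}$ for every $y$, so (8) becomes $Q*(e^{\Theta'}-\delta_0)\approx0$. Now

$$e^{\Theta'}-\delta_0=\Theta'*\big(\delta_0+\Theta'/2!+\Theta'^{*2}/3!+\cdots\big).$$

The second factor is within $e-2<1$ of $\delta_0$ and so has a bounded inverse. Thus $Q*\Theta'\approx0$, which implies $Q*e^{-\Theta'/k}\approx Q$. Therefore

$$Q'*\delta_m\approx Q*e^{\Lambda-\Theta'/k}=Q*e^{\Lambda'/k}*\delta_{-x/k}.$$

The definition of $\lambda$ now gives $\lambda\le\omega/(10k)\le2\lambda/5$, a contradiction.

Since $\lambda=0$, we have $\inf_m\|Q-Q'*\delta_m\|\to0$. Finally, every integrable $\zeta$ with spectrum in $[-T,T]$ is the convolution of $K_T$ with an integrable function, because the transform of $K_T$ is smooth and positive on that interval. ∎

The next lemma shows that low frequencies suffice to separate two normal scales almost optimally.

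LEMMA 2. *There is an absolute constant $C_1\ge2$ with the following property. For $T\ge2C_1$ and $r>1$, there are a number $t>0$ and a random variable $\xi$, whose density has spectrum in $[-T,T]$, such that*

$$\inf_{0\le s\le1}\mathbb P(|sZ+\xi|\le t)-\sup_m\mathbb P(|m+rZ+\xi|\le t)>D(r^{1-C_1/T}). \tag{9}$$

*Here $Z$ is standard normal and independent of $\xi$.*

PROOF: The $N(0,1)$ and $N(0,r^2)$ densities cross at $\pm z$, where $z^2=\log(r^2)/(1-r^{-2})$. Thus $1\le z\le r$. With $h(y)=\Phi(y)-\Phi(y/r)$, we have $D(r)=2h(z)$ and

$$\frac{dD}{d\log r}=\frac{2z}r\,\phi(z/r)\ge\frac{2\phi(1)}r .$$

It is therefore enough to make the left side of (9) at least $D(r)-C\log r/(rT)$.

Suppose first that $r\le T$. Let $\xi=\xi_0/T$, where $\xi_0$ has a fixed symmetric unimodal density with finite variance and spectrum in $[-1,1]$. One such density is proportional to $\int_{|x|}^\infty yK(y/2)\,dy$. By symmetry and unimodality, the extrema in (9) occur at $s=1$ and $m=0$. For $t=z$, the left side equals $2\mathbb Eh(z+\xi)$. Since $|h''|\le C\log r$, this is at least $D(r)-C\log r/T^2$, which suffices.

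Now suppose that $r>T$, and put $k=\lceil2\log r\rceil$. Let $T\xi/(2k)$ have density proportional to $(\sin u/u)^{2k}$. This function has integral at least $1/(C\sqrt k)$ and is bounded by $|u|^{-2k}$. Hence $\mathbb P(|\xi|>w)\le e^{-k}$ for some $w\le Ck/T$. Take $t=z+w$. The infimum in (9) is at least $\mathbb P(|Z|\le z)-r^{-2}$, and the supremum is at most $\mathbb P(|rZ|\le z)+w/r$. This also suffices. ∎

**Proof of Theorem 1:**

Decrease $\kappa_0$ so that $T\ge2C_1$, and define $R$ by $R^{1-C_1/T}=r_\epsilon$. Then

$$\tfrac12\log R\le(1+C_0\sqrt\kappa)B^*(\epsilon),\qquad C_0=2C_1/c_0 .$$

Let $\mathcal G$ contain the distributions $G\ge(1-\epsilon)N(0,s^2)$ with $0\le s\le1$, and let $\mathcal G'$ contain those with $G'\ge(1-\epsilon)N(0,R^2)$. Every $G\in\mathcal G$ gives mass at least $1/3$ to $[-1,1]$.

There is a $\beta>0$ such that, for large $n$,

$$\rho_n(G,G')>6\beta\quad\text{for all }G\in\mathcal G,\ G'\in\mathcal G'. \tag{10}$$

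Otherwise, apply Proposition 1 along a subsequence, with $\zeta$ the density from Lemma 2 for $r=R$. Evaluating the resulting measures on $[-t,t]$ gives

$$(1-\epsilon)\inf_{0\le s\le1}\mathbb P(|sZ+\xi|\le t)\le\epsilon+(1-\epsilon)\sup_m\mathbb P(|m+RZ+\xi|\le t).$$

This contradicts (9), since $D(r_\epsilon)=\epsilon/(1-\epsilon)$.

We now combine pairwise tests over a net, as in Birgé (1983). Let $\mathcal T_n$ contain the distributions with mass at most $\beta/8$ outside $[-Rn/\log n,\,Rn/\log n]$. Use the transportation distance on the line with cost $\min\{1,|x-y|\}$. Move the outer mass to zero, round to a grid of spacing $\beta/8$, and cover the resulting simplex. This shows that $\mathcal G\cap\mathcal T_n$ and $\mathcal G'\cap\mathcal T_n$ contain $\beta$-nets of size $e^{o(n)}$.

By (10) and Kantorovich–Rubinstein duality, each pair $(G,G')$ from these nets has a function $\Psi_{G,G'}$ that is 1-Lipschitz for $d$, has mean zero under $G$, and has mean at least $6\beta$ under $G'$. Set

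$$\Psi=\max_{G'}\min_G\Psi_{G,G'},$$

which is again 1-Lipschitz. Changing one coordinate changes any of these functions by at most $1/n$. McDiarmid's inequality and the size of the nets therefore give

$$\mathbb E_G\Psi\le\beta+o(1)\ \text{ on }\mathcal G\cap\mathcal T_n,\qquad\mathbb E_{G'}\Psi\ge5\beta-o(1)\ \text{ on }\mathcal G'\cap\mathcal T_n,$$

uniformly. Use this $\Psi$ in (2), with $a=\sqrt R$ and $b=3\beta$.

We may assume that $g=0$ and $\sigma=1$. For large $n$, the distribution of $RU_1$ lies in $\mathcal G'\cap\mathcal T_n$, and that of $sU_1$ lies in $\mathcal G\cap\mathcal T_n$ for all $s\in[0,1]$. By McDiarmid's inequality, with probability tending to one,

$$\Psi(RU)>3\beta\quad\text{and}\quad\Psi(jU/n)\le2\beta\ \text{ for }j=0,\dots,n.$$

Between adjacent grid points, $\Psi(sU)$ varies by at most

$$n^{-1}\#\{i:|U_i|>n/\log n\}+1/\log n=o_P(1).$$

Hence the supremum in (2) lies in $[1/R,1]$ with probability tending to one. This proves (4). ∎

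In the remaining proofs we use the fact that adding one index to $S$ increases $P_S$ by a projection of rank at most one.

**Proof of Proposition 2:**

Condition on a design that satisfies the assumptions. Adding or deleting an index changes $\Xi$ by at most $1/\theta$. Thus, with probability tending to one,

$$\Xi(S^*)\ge b|I|,\qquad|I\setminus S^*|\le(\epsilon+\gamma)|I|,\qquad|Z|\le2\sqrt n .$$

The first and third inequalities give $\widetilde\sigma_n\le2\sigma$.

For the lower bound, condition on $(S^*,W)$ and assume the second inequality. Every $S$ allowed in (3) then satisfies

$$\sum_{i\in S^*}(P_S)_{ii}\ge2\eta n,\qquad\eta=\theta\gamma^2/2.$$

The columns of $P_S$ indexed by $S^*$ form a matrix of norm at most one whose squared singular values sum to at least $2\eta n$. At least $\ell=\lceil\eta n\rceil$ of them are therefore at least $\eta$. Some $\ell$-dimensional projection of $P_SY$ is thus normal, with variance at least $\eta\sigma^2$ in every direction. Bounding its density by the maximum gives

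$$\mathbb P\big(|P_SY|\le t\sigma\sqrt n\mid S^*,W\big)\le(Ct/\eta)^{\ell}.$$

For a small constant $t>0$, this is at most $4^{-n}$. A union bound over the $2^n$ subsets completes the proof. ∎

**Proof of Theorem 2:**

(i) We remove successive bases from the design, adapting an idea used for matroids by Dughmi, Kalayci and Patel (2023). Fix a small $\eta>0$ and write $|v|_J^2=\sum_{i\in J}v_i^2$.

Start with $I_0=\{1,\dots,n\}$. Given $I_{j-1}$, take a matrix whose columns form a basis of the restriction of $V$ to $I_{j-1}$. Let $B_j$ index the rows of a maximal square submatrix with largest absolute determinant, with $B_j=\emptyset$ if the restriction is zero. Put $I_j=I_{j-1}\setminus B_j$.

By the Cauchy–Binet formula, the eigenvalues of $|v|^2_{I_{j-1}}$ relative to $|v|^2_{B_j}$ have product at most $2^n$. They are all at least one. Hence

$$|v|^2_{I_{j-1}}\le2^{1/\eta}|v|^2_{B_j} \tag{11}$$

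on a subspace of $V$ of codimension at most $\eta n$.

Put $S_j=S^*\cap(B_1\cup\dots\cup B_j)$ and $L_j=(2^{1/\eta}/\eta^2)^j$. We construct subspaces $V_j\subset V$, determined by $S_j$, such that

$$|v|^2_{I_j}\le L_j|v|^2_{S_j}\quad\text{on }V_j . \tag{12}$$

Let $m_j$ be the codimension of $V_j$. Take $V_0=\{0\}$, so that $m_0\le\kappa n$.

Given $V_{j-1}$, use the quadratic form

$$q(v)=(L_{j-1}/\eta)|v|^2_{S_{j-1}}+|v|^2_{B_j}$$

as the squared norm on $V/\ker q$. The form $|v|^2_{B_j}$ is at most $q(v)$ everywhere and at most $\eta q(v)$ on $V_{j-1}$. Its trace is therefore at most $m_{j-1}+\eta n$. Given $S_{j-1}$, the expected trace of $|v|^2_{B_j\setminus S^*}$ is $\epsilon$ times as large.

Discard the eigenvectors of this last form whose eigenvalues exceed $1-\eta$. On the remaining subspace, pulled back to $V$,

$$\eta|v|^2_{B_j}\le\eta q(v)\le q(v)-|v|^2_{B_j\setminus S^*}\le(L_{j-1}/\eta)|v|^2_{S_j}.$$

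Intersecting with the subspace in (11) gives (12), with

$$\mathbb Em_j\le\frac{\epsilon}{1-\eta}(\mathbb Em_{j-1}+\eta n)+\eta n .$$

Thus $\mathbb Em_k\le(\kappa\epsilon^k+O(\eta))n$.

Take $I=I_k$, so that $|I|\ge(1-k\kappa)n$, and take $\theta=\eta/(5L_k)$. Let $J$ be the set of $i\in I\cap S^*$ with $(P_{S^*})_{ii}<\theta$. The corresponding principal submatrix has trace at most $\theta|J|$. Hence

$$|P_{S^*}u|^2\le|u|^2/(5L_k)$$

on a subspace of $\mathbb R^J$ of dimension at least $(1-\eta)|J|$.

For $u$ in this subspace, choose $v\in V$, linearly in $u$, to agree with $u-P_{S^*}u$ on $S^*$. If $|u|=1$, then $|v|^2_{S_k}\le1/(5L_k)$ and $|v|_I^2\ge(1-5^{-1/2})^2>1/5$. By (12), $v\notin V_k$. It follows that $(1-\eta)|J|\le m_k$, and so

$$\mathbb E\,\Xi(S^*)\ge(1-\epsilon)|I|-(\kappa\epsilon^k+O(\eta))n .$$

Under the condition in (i), Proposition 2 applies for small $\eta$ and $\gamma$.

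(ii) It suffices to consider $n$ divisible by $k$. Split the indices into blocks of size $k$. Let $V$ consist of the vectors that, on each block, are a multiple of $w=(1,\tau,\dots,\tau^{k-1})$. Then $\dim V\le\kappa n$. Modulo $w$, the errors in a block are described by

$$\widetilde U=(U_l-\tau^{l-1}U_1)_{2\le l\le k}.$$

Fix $s\in(0,1)$. We shall give $\widetilde U$ the same distribution for $\sigma=1$ and $\sigma=s$, with independent blocks.

Let $j$ be the first good position in a block, if there is one, and let $S^-$ be the set of its other good positions. Reveal membership in $S^-$ in the order $k,k-1,\dots,2$. By assumption,

$$\mathbb P(k\in S^-)=(1-\epsilon)(1-\epsilon^{k-1})\le\epsilon.$$

For $l<k$, the memberships already revealed depend on the first $l$ positions only through whether one of them is good. The conditional probability that $l\in S^-$ is therefore at most

$$\frac{(1-\epsilon)(1-\epsilon^{l-1})}{1-\epsilon^l}\le1-\epsilon-(1-\epsilon)^2\epsilon^{l-1}\le\epsilon .$$

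We can thus couple $S^-$ with a set $B\supset S^-$ that contains each of $2,\dots,k$ independently with probability $\epsilon$.

For $\sigma=1$, take independent $N(0,s^2)$ outliers.

For $\sigma=s$, let $e_l$ be the good error at a good position and an independent $N(0,s^2)$ variable elsewhere. Let $z_l=0$ on $B\cup\{1\}$, and let the other $z_l$ be independent $N(0,1-s^2)$. Give an outlier at position $l$ the value $e_l+z_l$, and subtract $z_j\tau^{l-j}$ from it if $j$ exists and $l<j$. Adding $z_j\tau^{1-j}w$ shows that the error vector equals $e+z+O_P(\tau)$ modulo $w$.

Conditionally on the random sets, $\widetilde U$ is centred normal in both constructions. As $\tau\to0$, both distributions of $\widetilde U$ therefore converge in total variation to

$$F=\big((1-\epsilon)N(0,1)+\epsilon N(0,s^2)\big)^{\otimes(k-1)}.$$

To make them equal, let $F_1^\tau,F_2^\tau$ be their parts arising from blocks with at least one good point. Each has mass $1-\epsilon^k$ and converges in total variation. Each limit falls short of $F$ by an everywhere positive density. Hence $\max(F_1^\tau,F_2^\tau)$ has mass less than one for small $\tau$. Choose a probability distribution dominating this maximum. In each construction, redefine the fully contaminated blocks to supply the missing mass.

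The two error vectors can now be coupled to differ by an element of $V$. Give the mean vector an independent isotropic normal distribution on $V$. As its variance tends to infinity, the total variation distance between the two distributions of $Y$ tends to zero. Letting $s=s_n\to0$, as slowly as we wish, shows that $\epsilon$ is not tolerable.

(iii) With $k=\lfloor1/\kappa\rfloor-1$, part (i) applies whenever $1-2\epsilon>2^{-k}$. With $k=\lceil1/\kappa\rceil$, part (ii) applies to $\epsilon=1/2-2^{-k-2}$. These give the two bounds. ∎

Lemmas 3 and 4 prepare for Theorem 3. The first is the sharp threshold theorem of Bourgain (1999), in its form for general product spaces (O'Donnell, 2014, Section 10.5).

LEMMA 3. *For all $L,\alpha>0$ there are $k\ge1$ and $\beta>0$ with the following property. Let $f$ be a $\{0,1\}$-valued function of independent, identically distributed $x_1,\dots,x_N$. Suppose that ${\rm Var}f\ge\alpha$ and $\sum_j\mathbb E\,{\rm Var}_{x_j}f\le L$. Then, with probability at least $\beta$, some set $J$ of at most $k$ indices satisfies $|\mathbb E[f\mid x_J]-\mathbb Ef|\ge\beta$.*

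The cited statement takes $\alpha=0.01$ and a finite space. For general $\alpha$, replace $f$ by $1-f$ if necessary so that $\mathbb Ef\le1/2$, and apply that statement to the maximum of a suitable number, at most $1+1/\alpha$, of independent copies. General spaces follow by finite approximation (Hatami, 2012, Remark 1.1).

Hatami (2012, Corollary 2.10) shows that fixing boundedly many coordinates can make an increasing event of bounded total influence almost certain. We need a version that survives random deletions.

LEMMA 4. *Let $0<q_0<q\le1$ and $\alpha,\tau\in(0,1)$. There are $c>0$ and $n_0$, depending only on these numbers, such that the following holds for $n\ge n_0$. Let $\mathcal A$ be a property of unordered samples that is preserved by adding points. Suppose that an i.i.d. sample of size $N_0=\lceil q_0n\rceil$ has $\mathcal A$ with probability at least $\alpha$. Draw $n-1$ points and retain each independently with probability $q$. Then, with probability at least $c$ over the points, the retained sample has $\mathcal A$ with conditional probability at least $1-\tau$.*

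PROOF: For a finite sample $\xi$, let $F_N(\xi)$ be the probability that $\xi$ together with $N$ new points has $\mathcal A$. Put $q_1=(q_0+q)/2$ and $L=2/(q_1-q_0)$. Call $\xi$ *favourable* if $F_{\lfloor q_1n\rfloor}(\xi)\ge1-\tau/6$. Define

$$M(\xi)=\max_{N\ge N_0}\{F_N(\xi)-L(N-N_0)/n\}\in[\alpha,1].$$

Take $k,\beta$ from Lemma 3 with parameters $2L$ and $\alpha\tau/6$.

Suppose that $\xi$ is not favourable, and let $N^*\le N_0+n/L$ attain the maximum. Then $F_{N^*+2k}(\xi)-F_{N^*}(\xi)\le2kL/n$. Some $N\in(N^*+k,N^*+2k]$ therefore has $F_N(\xi)-F_{N-1}(\xi)\le2L/n$.

Let $f$ indicate that $\xi$ together with $N$ new points has $\mathcal A$. For large $n$, we have $N\le q_1n$, so $\alpha\le\mathbb Ef\le1-\tau/6$. Comparing $f$ with its value when one point is omitted gives $\sum_j\mathbb E\,{\rm Var}_{x_j}f\le2L$. For $|J|\le k$, we also have

$$\mathbb E[f\mid x_J]\ge F_{N^*}(\xi)\ge\mathbb Ef-2kL/n.$$

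The deviation supplied by Lemma 3 must thus be upward. It implies $M(\xi\cup x_J)\ge M(\xi)+\beta/2$ for large $n$.

Fix $0<h\le q_0$. By exchangeability, a block of $\lfloor hn\rfloor$ new points contains such an $x_J$ with probability at least $\beta(h/2)^k$. Start with $\xi$ empty and repeat on $s=\lceil2/\beta\rceil$ independent blocks, stopping if $\xi$ becomes favourable. The value of $M$ cannot increase $s$ times. Hence these blocks contain a favourable sample of size at most $ks$ with probability at least $c_1=(\beta(h/2)^k)^s$.

Choose $\ell$ with $(1-q^{ks})^\ell\le\tau/6$, and then choose $h$ with $q(1-\ell sh)>q_1$. With probability at least $c_1^\ell$, each of $\ell$ disjoint groups of $s$ blocks contains such a sample. Condition on points in these groups for which this occurs.

At least one favourable sample is retained in full, except with probability $\tau/6$. At least $q_1n$ points outside the groups are retained, except with probability $o(1)$. Thus $\mathcal A$ fails with probability at most $\tau/2$ for large $n$. Markov's inequality, applied over the points outside the groups, gives the result with $c=c_1^\ell/2$. ∎

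**Proof of Theorem 3:**

Let $\epsilon<\min\{1/2,1-\kappa\}$. Put $q=1-\epsilon$, $q_0=(q+\kappa)/2$ and $\theta=(1-\kappa/q_0)/3$. Choose $\tau>0$ with $q(1-2\tau)>\epsilon$. Write

$$\pi_i(S)=(P_{S\cup\{i\}})_{ii}=\min_{v\in V}\Big\{(1-v_i)^2+\sum_{l\in S\setminus\{i\}}v_l^2\Big\}.$$

This increases with $S$ and depends only on the design points indexed by $S\cup\{i\}$.

Let $S$ be a fixed set of $N_0=\lceil q_0n\rceil$ indices other than $i$. Taking the trace of $P_{S\cup\{i\}}$ and using exchangeability gives

$$\mathbb E\pi_i(S)\ge1-p/(N_0+1)\ge3\theta.$$

Hence $\mathbb P(\pi_i(S)\ge\theta)\ge2\theta$. With probability at least $\theta$ over $x_i$, the conditional probability of this event is therefore at least $\theta$. Define

$$u_i=\mathbb E\big[\min\{1,\pi_i(S^*)/\theta\}\mid x_1,\dots,x_n\big].$$

Lemma 4, applied conditionally on $x_i$, shows that $\mathbb P(u_i\ge1-\tau)\ge\theta c$. Consequently,

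$$\Sigma=\sum_i(u_i-1+2\tau)_+\quad\text{satisfies}\quad\mathbb E\Sigma\ge\tau\theta cn .$$

For $i\ne j$, define $u_i^{(j)}$ by replacing $S^*$ with $S^*\setminus\{j\}$. It does not depend on $x_j$ and is at most $u_i$. Furthermore,

$$\sum_{i\ne j}(u_i-u_i^{(j)})\le\frac1{q\theta}\,\mathbb E\big[{\rm tr}(P_{S^*}-P_{S^*\setminus\{j\}})\mid x_1,\dots,x_n\big]\le\frac1{q\theta}.$$

Changing one design point thus changes $\Sigma$ by at most $1+1/(q\theta)$. By McDiarmid's inequality, the set $I=\{i:u_i>1-2\tau\}$ has at least $\theta cn/4$ elements with probability tending to one. Also,

$$\mathbb E[\Xi(S^*)\mid x_1,\dots,x_n]=q\sum_{i\in I}u_i\ge q(1-2\tau)|I|.$$

Proposition 2 shows that $\epsilon$ is tolerable.

For the converse, the distribution $\frac12N(0,1)+\frac12N(0,n^2)$ shows that $\epsilon=1/2$ is never tolerable.

Now let $\epsilon>1-\kappa$. Take polynomials of degree less than $p=\lfloor\kappa n\rfloor$ and a uniform design on $[0,1]$. With probability tending to one, $|S^*|\le p$, so any values on $S^*$ can be interpolated. Give the polynomial coefficients and the outliers independent $N(0,t^2)$ distributions. Conditionally on the design and on such an $S^*$, the vector $Y$ is the sum of $t$ times a nondegenerate normal vector and the independent good errors. As $t\to\infty$, the total variation distance between its distributions for $\sigma=1$ and $\sigma=n$ tends to zero. By dominated convergence, we may choose $t=t_n$ so that the distance between the two distributions of the full data tends to zero. Hence $\epsilon$ is not tolerable. ∎
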